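\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pc}{\mathbb{P}_{Y\text{-cas}}^{V}}

\begin{document}
\title{A Short Proof of the Threshold Effect of Fake Agents on
Information Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Buyers who learn from earlier purchases can be misled by \emph{fake agents},
who always report a purchase. Poojary and Berry studied this in a model with
symmetric binary signals, zero ex-ante pay-off, ties resolved by the private
signal and a commonly known fraction of fake agents. They found thresholds
$\epsilon_2<\epsilon_3<\cdots$ for this fraction at which the probability of a
buying cascade jumps down and the welfare of rational agents jumps up. We give
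a short, self-contained proof of this result. At $\epsilon_r$, a single
recursion over blocks of $r+1$ observations yields both effects. It reduces the
welfare comparison for all agents to the first block, where Rolle's theorem
settles it. The proof also identifies who gains: the welfare jump is zero for
the first $r+1$ agents and strictly positive for every later one.
\end{abstract}}
\maketitle

\section{Introduction}
\IEEEPARstart{S}{uppose} that customers decide, one after another, whether to
buy an item of unknown quality. Each has a noisy private signal and sees a
record of the earlier decisions. Once this record outweighs any one signal, a
rational customer copies it, and so do all who follow. This is an
\emph{information cascade} \cite{bhw,banerjee,welch}.

Now let a fraction $\epsilon$ of the entries come from \emph{fake} agents, who
always report a purchase. Customers who know $\epsilon$ discount the reported
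purchases, so a longer run of them is needed to start a buying cascade. At a
threshold $\epsilon_r$, the required length passes from $r$ to $r+1$. The main
result of Poojary and Berry \cite[Property~3 and Theorem~4]{pb} is that crossing
this threshold makes a buying cascade less likely and improves the welfare of
the rational agents. The welfare claim is the harder one. Buying cascades become
rarer for good items as well as for bad ones, and the two effects have to be
compared at every agent index. In this paper, we show that one block of
observations suffices for this comparison.

\subsection{Our Contributions}
We work in the model of \cite{pb}, recalled in Section~\ref{sec:model}, with any
signal quality $p\in(1/2,1)$ and any $r\ge2$. Firstly, we derive a recursion for
the probability that a given agent buys, on either side of $\epsilon_r$. Its
fixed points give the drop in the cascade probability (Theorem~\ref{thm:cas}).

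Secondly, we obtain the welfare result from the same recursion
(Theorem~\ref{thm:wel}). The welfare jumps are positive multiples of a sequence
that satisfies $e_{m+r+1}=K+r\mu e_m$ with $K,\mu>0$. So only $e_0,\dots,e_r$
need to be checked. The proof in \cite[Appendix~E]{pb} instead enumerates the
paths to both kinds of cascade and finds the probability of absorption at each
time. It then computes two sequences of welfare increments, of opposite signs,
and bounds their partial sums. None of these computations is needed here.

Thirdly, we determine when the jump is strict. Theorem~4 of \cite{pb} is printed
with a strict inequality for every agent, whereas its proof concludes with a
weak one. The strict form cannot hold for all agents, since the first two always
follow their signals. We prove the weak inequality for every agent and show that
it is strict exactly for the agents $n\ge r+2$.

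\subsection{Related Work}
The model, the thresholds and the formulas in Theorem~\ref{thm:cas} are due to
Poojary and Berry \cite{pbisit,pb}. So is the idea of grouping observations into
stages that contain a single refusal, and our blocks are the limiting form of
their stages. The two likelihood identities behind \eqref{eq:mu} also appear in
\cite[Appendix~E]{pb}. That appendix ends by reducing the problem to an
inequality slightly weaker than \eqref{eq:rolle}, which it states without a
derivation. What we add is the recursion for finite agent indices and the
reduction to one block. No result of these papers is assumed below.

Earlier, Le, Subramanian and Berry \cite{le} found welfare jumps under symmetric
observation errors, and Smith and S{\o}rensen \cite{ss} allowed agents whose
action is fixed. Later work on fake agents treats ex-ante bias and other
tie-breaking rules \cite{pbwiopt}, and two types of fake agents \cite{han}. We
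do not consider these variants.

\subsection{Organisation}
Sections~\ref{sec:model} and~\ref{sec:opt} set up the model and its random walk.
Section~\ref{sec:markov} gives the block recursion and the cascade
probabilities, and Section~\ref{sec:wel} treats welfare.
Section~\ref{sec:prior} covers other priors, and Section~\ref{sec:concl}
concludes. The Appendix verifies a routine passage to the limit.

\section{Model}\label{sec:model}
The item has a value $V\in\{G,B\}$, good or bad with equal probability. Agent
$n=1,2,\dots$ receives a signal $S_n\in\{H,L\}$. Given $V$, the signals are
i.i.d.\ with
\[
\Pb(S_n=H\mid G)=\Pb(S_n=L\mid B)=p\in(1/2,1).
\]
The agent chooses $A_n=Y$ (buy) or $A_n=N$ (refuse). Its pay-off $\pi_n$ is
$1/2$ for buying a good item, $-1/2$ for buying a bad one and $0$ for refusing.

Each agent is fake with probability $\epsilon\in[0,1)$, independently of
everything else. The public observation $O_n$ is $Y$ for a fake agent and $A_n$
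for an ordinary one. Both $p$ and $\epsilon$ are common knowledge. The action
$A_n$ maximizes the expected pay-off given $S_n$ and $O_1,\dots,O_{n-1}$. In a
tie it follows the signal, i.e., $A_n=Y$ if and only if $S_n=H$. The
\emph{welfare} of an ordinary agent $n$ is thus
\begin{equation}\label{eq:wel}
\Ex[\pi_n]=\tfrac14\big[\Pb(A_n=Y\mid G)-\Pb(A_n=Y\mid B)\big].
\end{equation}

\section{Optimal decisions and cascades}\label{sec:opt}
An agent who follows its signal is recorded as $Y$ with probability $q$, where
$q=a$ under $G$ and $q=c$ under $B$:
\[
a=1-(1-p)(1-\epsilon),\qquad c=1-p(1-\epsilon).
\]
Note that $0<c<a<1$. Define
\begin{equation}\label{eq:alpha}
\alpha=\frac{p}{1-p}=\frac{1-c}{1-a},\qquad
\eta=\frac{\log(a/c)}{\log\alpha}.
\end{equation}
While agents follow their signals, a history with $n_Y$ letters $Y$ and $n_N$
letters $N$ has likelihood ratio $\alpha^h$ in favour of $G$, where
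\[
h=\eta\,n_Y-n_N .
\]
A private signal multiplies this ratio by $\alpha^{\pm1}$. Hence the next agent
buys if $h>1$, refuses if $h<-1$ and follows its signal otherwise. When $|h|>1$,
its action carries no information, so all later agents act in the same way. This
is a $Y$ cascade or an $N$ cascade, respectively.

Given $V$, we may therefore draw i.i.d.\ letters with $\Pb(Y)=q$ and stop the
walk $h$ when it leaves $[-1,1]$. Let $\Pc(\epsilon)$ be the probability that it
exits above. Three successive $N$'s force an exit, so
\begin{equation}\label{eq:tail}
\big|\Pb(A_{m+1}=Y\mid V)-\Pc\big|
\le\big(1-(1-q)^3\big)^{\lfloor m/3\rfloor}.
\end{equation}
In particular, the asymptotic welfare exists and equals
\begin{equation}\label{eq:Pi}
\Pi(\epsilon):=\lim_{n\to\infty}\Ex[\pi_n]
=\tfrac14\big[\Pb^G_{Y\text{-cas}}-\Pb^B_{Y\text{-cas}}\big].
\end{equation}

\section{Markovian analysis at a threshold}\label{sec:markov}
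\subsection{The thresholds}
Since $a/c=(\alpha+\epsilon)/(1+\alpha\epsilon)$, the weight $\eta$ decreases
continuously and strictly from $1$ to $0$ as $\epsilon$ runs over $[0,1)$. It
equals $1/r$ at
\[
\epsilon_r=\frac{\alpha-\alpha^{1/r}}{\alpha^{1+1/r}-1}.
\]
Fix an integer $r\ge2$. From now on $a$, $c$ and $q$ denote their values at
$\epsilon_r$, and $\epsilon_r^-$ and $\epsilon_r^+$ indicate limits from the
left and from the right. As $(a/c)^r=\alpha$, equation \eqref{eq:alpha} gives
\begin{equation}\label{eq:mu}
\mu:=a^r(1-a)=c^r(1-c).
\end{equation}
That is, a word with $r$ letters $Y$ and one $N$ has the same probability $\mu$
under $G$ and under $B$. There are $r+1$ such words, so $0<r\mu<1$.

\subsection{A block recursion}
Consider the integer walk $x=n_Y-r\,n_N$, started at $0$ and driven by i.i.d.\
letters with $\Pb(Y)=q$. We use three stopping rules:
\begin{itemize}
\item[$U$:] stop on leaving $[-r,\,r-1]$;
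\item[$T$:] stop on leaving $[-r+1,\,r]$;
\item[$W$:] as $T$, but never stop at the first step.
\end{itemize}
After $m$ letters, an agent buys if the walk has exited above, refuses if it has
exited below and follows its own signal otherwise. Let $U_m$, $T_m$ and $W_m$ be
the resulting probabilities of buying, given $V$.

\begin{lemma}\label{lem:lim}
For every $m\ge0$, the probability $\Pb(A_{m+1}=Y\mid V)$ tends to $U_m$ as
$\epsilon\uparrow\epsilon_r$, and to $W_m$ as $\epsilon\downarrow\epsilon_r$.
\end{lemma}

The reason is that a small change in $\eta$ only decides the ties $x=\pm r$, and
has no effect before the first $Y$. The Appendix gives the details. The next
lemma is all that we need to know about paths.

\begin{lemma}\label{lem:words}
Consider a word of length $k\le r+1$.
\begin{enumerate}
\item If it has no $N$, it exits above when $k\ge r$ under $U$, and when $k=r+1$
under $T$ and $W$. Otherwise it is not stopped.
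\item If it has exactly one $N$, in position $j$, it is not stopped, with two
exceptions: $j=r+1$ exits above under $U$, and $j=1$ exits below under $T$.
\item If it has two or more $N$'s, it exits below under all three rules.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Case 1 is immediate. In case 2, the walk rises to $j-1$, falls to $j-1-r$ and
then rises to $k-1-r\le0$. In case 3, there are at most $r-1$ letters $Y$. So
the walk never exceeds $r-1$, and the second $N$ takes it below $-r$.
\end{IEEEproof}

Take $k=r+1$. The words that are not stopped have exactly one $N$, so each has
probability $\mu$ and returns the walk to $0$. There are $r$ of them under $U$,
$r$ under $T$ and $r+1$ under $W$. From then on, $W$ coincides with $T$. Hence,
for all $m\ge0$,
\begin{equation}\label{eq:rec}
\begin{aligned}
U_{m+r+1}&=q^{r}+r\mu\,U_m,\\
T_{m+r+1}&=q^{r+1}+r\mu\,T_m,\\
W_{m+r+1}&=q^{r+1}+(r+1)\mu\,T_m.
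\end{aligned}
\end{equation}

\subsection{The drop in the $Y$ cascade probability}
\begin{theorem}\label{thm:cas}
For every $p\in(1/2,1)$, $r\ge2$ and $V\in\{G,B\}$,
\[
\Pc(\epsilon_r^-)=\frac{q^r}{1-r\mu},\qquad
\Pc(\epsilon_r^+)=\frac{q^{r+1}(1+\mu)}{1-r\mu}.
\]
Thus the $Y$ cascade probability drops at $\epsilon_r$ by the fraction
$\delta_r=(1-q)(1-q^{r+1})>0$ of its value.
\end{theorem}
\begin{IEEEproof}
As $r\mu<1$, the first two lines of \eqref{eq:rec} give $U_m\to q^r/(1-r\mu)$
and $T_m\to q^{r+1}/(1-r\mu)$. The third then gives
$W_m\to q^{r+1}(1+\mu)/(1-r\mu)$. The bound \eqref{eq:tail} tends to zero
uniformly for $\epsilon$ near $\epsilon_r$. So the one-sided limits of $\Pc$
exist and, by Lemma~\ref{lem:lim}, equal $\lim U_m$ and $\lim W_m$. Finally,
$\mu=q^r(1-q)$ gives $1-q(1+\mu)=\delta_r$.
\end{IEEEproof}

\section{Welfare of ordinary agents}\label{sec:wel}
Identity \eqref{eq:mu} has two consequences. Rearranging it gives
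\begin{equation}\label{eq:K}
K:=a^r-c^r=a^{r+1}-c^{r+1}>0 .
\end{equation}
It also says that $s^r(1-s)$ takes the same value at $s=c$ and $s=a$. By Rolle's
theorem, the only critical point of this function in $(0,1)$, namely $r/(r+1)$,
lies between them. Therefore
\begin{equation}\label{eq:rolle}
a>r(1-a).
\end{equation}

\begin{theorem}\label{thm:wel}
Let $p\in(1/2,1)$ and $r\ge2$, and write
$J_n=\Ex[\pi_n(\epsilon_r^+)]-\Ex[\pi_n(\epsilon_r^-)]$. Then
\[
J_n=0\ \text{ for } n\le r+1,\qquad J_n>0\ \text{ for } n\ge r+2 .
\]
Moreover, the asymptotic welfare jumps by
\[
\Delta_r:=\Pi(\epsilon_r^+)-\Pi(\epsilon_r^-)=\frac{\mu K}{4(1-r\mu)}>0 .
\]
\end{theorem}
\begin{IEEEproof}
Let $u_m$ be the value of $U_m$ under $G$ minus its value under $B$, and define
$t_m$ and $w_m$ likewise. By \eqref{eq:wel} and Lemma~\ref{lem:lim},
$4J_{m+1}=w_m-u_m$. Put
\[
e_m=(r+1)\,t_m-r\,u_m .
\]
Subtract \eqref{eq:rec} under $B$ from \eqref{eq:rec} under $G$. The factor
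$\mu$ is the same in both, and by \eqref{eq:K} all three constant terms become
$K$. Hence, for $m\ge0$,
\begin{equation}\label{eq:key}
4J_{m+r+2}=\mu\,e_m,\qquad e_{m+r+1}=K+r\mu\,e_m .
\end{equation}
So the claims on $J_n$ follow once we show that $u_m=w_m$ and $e_m>0$ for
$0\le m\le r$.

For $m=0$, we have $u_0=t_0=w_0=e_0=2p-1>0$. For $1\le m\le r$, we read off the
contribution of each word from Lemma~\ref{lem:words}. The word $Y^m$ contributes
\[
y=p\,a^m-(1-p)\,c^m
\]
to each of $u_m$, $t_m$ and $w_m$. (Under $U$ with $m=r$ it contributes
$a^r-c^r$, which equals $y$ because $(1-p)a^r=p\,c^r$.) By \eqref{eq:alpha}, a
word with one $N$ that is not stopped contributes
\begin{align*}
z&=p(1-a)a^{m-1}-(1-p)(1-c)c^{m-1}\\
 &=p(1-a)(a^{m-1}-c^{m-1})\ \ge\ 0 .
\end{align*}
The remaining words contribute nothing. Thus
\[
u_m=w_m=y+mz,\qquad t_m=y+(m-1)z,
\]
and $e_m=t_m-rz\ge y-rz$. This is positive, since $(1-p)c<pa$ and
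\eqref{eq:rolle} give
\[
y>p\,a\,(a^{m-1}-c^{m-1})\ge rz .
\]

Lastly, Theorem~\ref{thm:cas} shows that $\Pc$ falls by the amount
$\mu(1-q^{r+1})/(1-r\mu)$. Substituting $q=a$ and $q=c$, and using
\eqref{eq:Pi} and \eqref{eq:K}, we obtain $\Delta_r$.
\end{IEEEproof}

\begin{remark}
Equation \eqref{eq:key} also measures the gain. The first agent to benefit gains
$J_{r+2}=\mu(2p-1)/4$, and every agent $n\ge2r+3$ gains more than $\mu K/4$.
\end{remark}

\section{General priors with zero ex-ante pay-off}\label{sec:prior}
As noted in \cite{pb}, the uniform prior is only a normalization. Let
$\Pb(V=G)=\theta\in(0,1)$. Let a purchase yield a net gain $g>0$ under $G$ and a
net loss $\ell>0$ under $B$, with $\theta g=(1-\theta)\ell=:\kappa$. An agent
still prefers to buy exactly when its likelihood ratio exceeds $1$, and is
indifferent when it equals $1$. All probabilities conditional on $V$ are
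therefore unchanged, and $\kappa$ replaces $1/4$ in \eqref{eq:wel}. Both
theorems hold, with every welfare multiplied by $4\kappa$.

\section{Conclusions and future work}\label{sec:concl}
At $\epsilon_r$, a block of $r$ purchases and one refusal is equally likely for
a good item and a bad one. This fact gives the welfare recursions on the two
sides of the threshold the same constant term, and it supplies the inequality
needed for the first block. The drop in the buying cascade probability and the
rise in welfare both follow. We have treated only the thresholds where $1/\eta$
is an integer. It would be interesting to see whether longer blocks determine
the sign of the welfare jump at other rational values of $\eta$.

\appendices
\section{Proof of Lemma~\ref{lem:lim}}
Fix $m$, and take $\epsilon\ne\epsilon_r$ so close to $\epsilon_r$ that
$m\,|r\eta-1|<1$. For a history of length at most $m$,
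\[
rh=x+(r\eta-1)\,n_Y .
\]
Suppose that $n_Y\ge1$. If $\epsilon<\epsilon_r$, the last term lies in $(0,1)$.
As $x$ is an integer, $h>1$ then means $x\ge r$, and $h<-1$ means $x<-r$. This
is rule $U$. If $\epsilon>\epsilon_r$, the last term lies in $(-1,0)$. Then
$h>1$ means $x>r$, and $h<-1$ means $x\le-r$. This is rule $W$, because a
history that contains a $Y$ cannot exit at the first step.

If $n_Y=0$, the walk $h$ continues after $N$ and exits below after $NN$, and so
does $x$ under both $U$ and $W$.

Hence, for such $\epsilon$, the decision of agent $m+1$ is the function of the
first $m$ letters and $S_{m+1}$ prescribed by $U$ on the left of $\epsilon_r$
and by $W$ on the right. There are finitely many words of length $m$, and their
probabilities are continuous in $\epsilon$. The lemma follows.
\hfill$\blacksquare$

\end{document}
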